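# Count Only the Birds You Lose: Exact Adequacy–Fluency Reweighting in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The adequacy–fluency balance of a machine translation meta-evaluation can be set by reweighting its $K$ systems while keeping the effective sample size as large as possible. This optimization problem is nonconvex. Shayegh and Kazemi (2026) solve it exactly by a search that visits exponentially many supports in the worst case. We give a deterministic exact algorithm that runs in $O(K+D^3)$ time, where $D<K$ is the effective sample size lost at the optimum and need not be known in advance. The algorithm is thus at most cubic on every input, and linear whenever $D=O(K^{1/3})$. It requires no general-position assumption. We also construct datasets with $\Omega(K^2)$ local optima on different supports. Finally, we balance any fixed number $d$ of quality aspects in $O(K+D^{2d-1})$ time, and show that under the Exponential Time Hypothesis the exponent must grow linearly with $d$.

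## 1 Introduction

Automatic scorers for machine translation (MT) are ranked by how well they agree with human judgments on a pool of systems. Those judgments combine adequacy and fluency, and the aspect with the larger spread across the pool has more influence on the ranking (Shayegh et al., 2025).

Shayegh and Kazemi (2026) make this influence adjustable. They seek system weights that give adequacy a prescribed share of the variance and, subject to that, maximize the effective sample size (ESS). Their Theorem 2 reduces each support, meaning a set of systems with positive weight, to at most five candidates. Their algorithm then searches the supports from largest to smallest.

The remaining difficulty is that $K$ systems have nearly $2^K$ supports. Pruning helps on many inputs but leaves the worst case exponential. For example, if the target is the largest reachable balance and a single pair of systems attains it, the search passes through every subset of size at least three before reaching that pair.

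In this work, we remove the exponential search. Optimal weights are positive parts of a four-parameter function of the scores, which leaves $O(K^3)$ supports. Moreover, a weighting that loses little ESS can drop systems only from a small *core*, which can be computed beforehand. Restricting the search to the core makes its cost depend on the lost ESS, after linear work on the pool.

In summary, we: (1) reduce the number of candidate supports from exponential to cubic; (2) solve the problem exactly in $O(K+D^3)$ time, where $D$ is the ESS lost at the optimum; (3) show that quadratically many supports can carry local optima; and (4) extend the algorithm to $d$ aspects, with an exponent that is conditionally optimal up to a constant factor.

## 2 Background and Related Work

### 2.1 Adequacy–Fluency Reweighting

We use the setting of Shayegh and Kazemi (2026). There are $K\ge2$ systems with distinct adequacy–fluency score pairs $(a_k,f_k)$. A *weighting* is a vector $w\ge0$ with $\mathbf 1^\top w=1$. We write $\mu(a;w)$, $\sigma(a;w)^2$ and $\Sigma(a,f;w)$ for the weighted mean, variance and covariance, and $\mathrm{ESS}(w)=1/\|w\|^2$. For a target $\hat\beta\in[0,1]$, let

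$$b(w,\hat\beta)=(1-\hat\beta)\,\sigma(a;w)^2-\hat\beta\,\sigma(f;w)^2 .$$

The problem is

$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad \mathbf 1^\top w=1,\quad b(w,\hat\beta)=0,\quad w\ge0. \tag{$\mathcal P$}$$

For an optimum $w^\star$, define the *deficit*

$$D=K-\mathrm{ESS}(w^\star).$$

A point mass satisfies the constraint trivially and has ESS one. Every other weighting has larger ESS and positive total variance. Hence $(\mathcal P)$ always has an optimum, and the target is *reachable*, meaning attained with positive total variance, exactly when $D<K-1$.

### 2.2 Exact Search in Low Dimension

**Calibration and auditing.** Truncated linear weights are classical in calibration under linear constraints (Deville and Särndal, 1992). Moitra and Rohatgi (2023) study a related nonconvex problem: removing the least total weight from $K$ samples so that a regression coefficient vanishes. With $d$ covariates, they give a $K^{O(d^3)}$ algorithm and rule out $K^{o(d)}$ time under the Exponential Time Hypothesis (ETH). Their objective and constraints differ from ours. We know of no earlier polynomial bound stated for $(\mathcal P)$.

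**Arrangements.** Enumerating the cells of a hyperplane arrangement is an established method for low-rank quadratic problems (Allemand et al., 2001; Asteris et al., 2014). Theorem 1 brings this method to $(\mathcal P)$.

**Cores.** Clarkson et al. (2019) show that vectors of a subspace with small truncated quadratic loss have all their large coordinates in one small set. Theorem 2 is a deterministic, fixed-dimensional version of that result for a one-sided loss. Its proof uses the peeling method of Agarwal et al. (2008), whose robust kernels have the same form of size and time bound. The layers we peel are approximate barycentric spanners (Awerbuch and Kleinberg, 2008). What we add is the identification of the deficit with such a loss, and the resulting exact reduction of $(\mathcal P)$.

## 3 Approach

### 3.1 The Deficit as a Squared Distance

Associate with system $k$ the vector

$$z_k=\big(1,\ a_k,\ f_k,\ (1-\hat\beta)a_k^2-\hat\beta f_k^2\big)\in\mathbb R^4 .$$

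For $v\in\mathbb R^K$, let $M(v)=\sum_k v_kz_k=(M_0,M_1,M_2,M_3)$, and set

$$B(M)=M_0M_3-(1-\hat\beta)M_1^2+\hat\beta M_2^2 .$$

Every weighting satisfies $b(w,\hat\beta)=B(M(w))$. Since $B$ is homogeneous, we may impose the constraint on unnormalized weights. The objective then becomes a distance.

**Proposition 1.** *For every weighting $w$ and every $c\in\mathbb R$,*

$$\|cw-\mathbf 1\|^2\ \ge\ K-\mathrm{ESS}(w),$$

*with equality when $c=\mathrm{ESS}(w)$.*

*Proof.* With $E=\mathrm{ESS}(w)$, the left side equals $c^2/E-2c+K=K-E+(c-E)^2/E$. ∎

### 3.2 Which Supports Can Occur

Write $t_+=\max(t,0)$.

**Theorem 1 (Cubic support count).** *Every local optimum of $(\mathcal P)$ has the form $w_k=(\theta^\top z_k)_+$ for some $\theta\in\mathbb R^4$. Vectors of this form have at most*

$$2\sum_{i=0}^{3}\binom{K-1}{i}$$

*different supports.* (Proof in Appendix A.1.)

The largest pool of Shayegh and Kazemi (2026) has $K=16$. There, Theorem 1 leaves at most 1,152 supports, compared with 65,519 subsets of size at least two. Next, we bound the count in terms of the deficit alone.

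**Theorem 2 (Small core).** *Given an integer $1\le\Delta\le K$, one can compute in $O(K+\Delta^2)$ time a set $C$ of $O(\Delta)$ systems such that, for every $\theta$,*

$$\sum_{k\in C}\big((\theta^\top z_k)_+-1\big)^2\le\Delta\quad\Longrightarrow\quad 0<\theta^\top z_k<2\ \text{ for all }k\notin C .$$

(Proof in Appendix A.2.)

By Proposition 1, a local optimum with $\mathrm{ESS}\ge K-\Delta$ satisfies the hypothesis after rescaling. It therefore keeps every system outside $C$. Such optima have only $O(\Delta^3)$ supports, however large the pool is.

### 3.3 Our Algorithm

Given a core $C$, we truncate the weights inside it only:

$$v(\theta)_k=\begin{cases}(\theta^\top z_k)_+&k\in C,\\ \theta^\top z_k&k\notin C.\end{cases}$$

We then solve

$$\min_{\theta}\ \|v(\theta)-\mathbf 1\|^2\quad\text{s.t.}\quad B\big(M(v(\theta))\big)=0. \tag{$\mathcal P_C$}$$

The systems outside $C$ enter this problem through the single matrix $\sum_{k\notin C}z_kz_k^\top$. Their weights are allowed to be negative, but Theorem 2 makes them positive whenever the objective is at most $\Delta$.

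> **Algorithm 1: Exact reweighting through a core**
>
> 1. Set $\Delta\gets\lceil K^{1/3}\rceil$.
> 2. Compute a core $C$ for $\Delta$. {Theorem 2}
> 3. Solve $(\mathcal P_C)$ over the cells of the hyperplanes $\theta^\top z_k=0$, $k\in C$. Let $\theta$ be a minimizer and $\ell$ the minimum.
> 4. If $\ell\le\Delta$, **return** $v(\theta)/\mathbf 1^\top v(\theta)$.
> 5. Set $\Delta\gets\min(2\Delta,K)$ and go to step 2.

We measure time in arithmetic operations and comparisons. An optimum can be irrational, so the exact output specifies one real root of a polynomial of bounded degree and gives each weight as a rational function of that root.

**Theorem 3 (Exact reweighting).** *For every dataset and every $\hat\beta\in[0,1]$, Algorithm 1 returns a global optimum of $(\mathcal P)$ in $O(K+D^3)$ time. For rational inputs, its bit complexity is polynomial.* (Proof in Appendix A.3.)

In particular, the time is always $O(K^3)$. When $D=O(K^{1/3})$, it is proportional to the cost of writing down the weights.

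## 4 Additional Analysis

**Local optima.** Problem $(\mathcal P)$ has a single nonconvex constraint, whose quadratic part has rank at most two. One might therefore expect few local optima. In fact, their number can grow faster than the number of systems.

**Theorem 4 (Quadratically many local optima).** *For every $\hat\beta\in(0,1)$ and every integer $n\ge1$, there is a dataset of $O(n)$ distinct systems on which $(\mathcal P)$ has at least $n^2$ local optima with pairwise different supports.* (Proof in Appendix A.4.)

Thus, no list containing the supports of all local optima can have subquadratic length on every input.

**More aspects.** Human annotations distinguish further aspects, such as terminology and style. Let $s_1,\dots,s_d\in\mathbb R^K$ be the scores for $d\ge2$ aspects, with no two systems agreeing on all of them. Let $\hat\beta_1,\dots,\hat\beta_d\ge0$ sum to one. Problem $(\mathcal P^d)$ maximizes ESS over weightings subject to

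$$\sigma(s_j;w)^2=\hat\beta_j\sum_{i=1}^d\sigma(s_i;w)^2\qquad(j=1,\dots,d).$$

The deficit and reachability are defined as before, and $d=2$ recovers $(\mathcal P)$.

**Theorem 5 (Many aspects).** *(a) For each fixed $d$, Problem $(\mathcal P^d)$ can be solved exactly in $O(K+D^{2d-1})$ time. (b) When $d$ is part of the input, deciding reachability is NP-hard. Under ETH, there is a constant $c>0$ such that, for every sufficiently large fixed $d$, reachability cannot be decided in $K^{cd}L^{O(1)}$ time, where $L$ bounds the bit length of each input number.* (Proof in Appendix A.5.)

## 5 Conclusion

The adequacy–fluency balance can be set exactly without an exponential search. Only cubically many supports can be optimal, and a small deficit confines all dropped systems to a small core. These facts give an $O(K+D^3)$ algorithm, which extends to any fixed number of aspects.

## Limitations

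Our results are theoretical, and we report no implementation. The constant in our core size is large, so for pools of 12 to 16 systems the core is the whole pool. At that scale, the saving comes from Theorem 1.

We also leave a gap between $\Omega(K^2)$ and $O(K^3)$ for the number of locally optimal supports. Theorem 4 does not bound the running time of algorithms that avoid listing them.

## References

P. K. Agarwal, S. Har-Peled, and H. Yu. 2008. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39.

K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner. 2001. A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming*, 91.

M. Asteris, D. Papailiopoulos, and A. Dimakis. 2014. Nonnegative sparse PCA with provable guarantees. In *ICML*.

B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

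S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

K. L. Clarkson, R. Wang, and D. P. Woodruff. 2019. Dimensionality reduction for Tukey regression. In *ICML*. arXiv:1905.05376.

T. M. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14.

J.-C. Deville and C.-E. Särndal. 1992. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87.

H. Edelsbrunner, J. O'Rourke, and R. Seidel. 1986. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15.

H. Edelsbrunner, R. Seidel, and M. Sharir. 1993. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22.

R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

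A. Moitra and D. Rohatgi. 2023. Provably auditing ordinary least squares in low dimensions. In *ICLR*. arXiv:2205.14284.

B. Shayegh and N. Kazemi. 2026. Mind which bird you favour: Parameterizing adequacy–fluency balance in meta-evaluation of machine translation. arXiv:2609.14795.

B. Shayegh et al. 2025. Feeding two birds or favoring one? Adequacy–fluency tradeoffs in evaluation and meta-evaluation of machine translation. In *WMT*.

## A Proofs

In A.1–A.3, we use only the following structure. The $z_k$ are distinct vectors in $\mathbb R^m$ with first coordinate one, where $m\ge4$ is fixed. Feasibility of a weighting is given by a fixed number of homogeneous quadratic equations $B(M(w))=0$. Problem $(\mathcal P)$ has $m=4$.

### A.1 Proof of Theorem 1

Let $w$ be a local optimum. Every point of the polytope

$$\{w'\ge0:\ M(w')=M(w)\}$$

is feasible, so $w$ locally minimizes $\frac12\|w'\|^2$ on it. The constraints of this polytope are linear, so the Karush–Kuhn–Tucker conditions hold without further qualification. They give $\theta\in\mathbb R^m$ and $\nu\ge0$ with

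$$w_k=\theta^\top z_k+\nu_k,\qquad \nu_kw_k=0 .$$

Hence $w_k=(\theta^\top z_k)_+$.

Slightly decreasing the first coordinate of any $\theta$ preserves the set $\{k:\theta^\top z_k>0\}$ and makes every $\theta^\top z_k$ nonzero. Each support therefore comes from an open cell of an arrangement of $K$ hyperplanes through the origin. Such an arrangement in $\mathbb R^m$ has at most $2\sum_{i<m}\binom{K-1}{i}$ open cells (Cover, 1965). ∎

### A.2 Proof of Theorem 2

**[Spanners]** Let $X$ be a finite family in $\mathbb R^m$. Call a subfamily $Y$ a *$\gamma$-spanner* if every linear functional $h$ satisfies

$$\max_X|h|\le\gamma\max_Y|h|,$$

with the empty maximum taken as zero. We show by induction on $m$ that a $(2^m-1)$-spanner of size at most $m$ can be found in $O(|X|)$ time.

The case $m=0$ is trivial. If the last coordinate vanishes on $X$, discard that coordinate. Otherwise, choose $y\in X$ whose last coordinate is largest in absolute value. Write each $x\in X$ as $x'+t_xy$, where $|t_x|\le1$ and $x'$ has last coordinate zero. Find a spanner of the vectors $x'$ recursively, and let $Y$ consist of their originals together with $y$.

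Put $H=\max_Y|h|$. The selected vectors satisfy $|h(x')|\le2H$. Hence every $x\in X$ satisfies

$$|h(x)|\le2(2^{m-1}-1)H+H=(2^m-1)H .$$

**[Peeling]** Let $\gamma=2^m-1$. Split the systems into $\Delta$ blocks of size at most $\lceil K/\Delta\rceil$, and compute a spanner of each block. Repeat the following $\gamma^4\Delta+1$ times, or until no system remains:

1. Compute a spanner of the union of the block spanners, and call it a *layer*.
2. Move the systems of this layer into $C$.
3. Recompute the spanners of the at most $m$ affected blocks.

Each layer is a $\gamma^2$-spanner of all systems present when it is chosen. A round costs $O(\Delta+K/\Delta)$. The total time is therefore $O(K+\Delta^2)$, and $|C|\le m(\gamma^4\Delta+1)$.

**[The guarantee]** If $C$ contains every system, there is nothing to prove. Otherwise, it consists of $\gamma^4\Delta+1$ disjoint layers. If $\theta$ satisfies the hypothesis, then some layer $Y$ has

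$$\sum_{k\in Y}\big((\theta^\top z_k)_+-1\big)^2<\gamma^{-4}\le1 .$$

This forces $\theta^\top z_k>0$ on $Y$, and hence $|\theta^\top z_k-1|<\gamma^{-2}$ on $Y$. The quantity $\theta^\top z_k-1$ is a linear functional of $z_k$, because the first coordinate of $z_k$ is one. The spanner property now gives $|\theta^\top z_k-1|<1$ for every $k\notin C$. ∎

### A.3 Proof of Theorem 3

We use two standard algorithmic results.

1. For fixed $e\ge2$, the face incidence graph of any arrangement of $n$ hyperplanes in $\mathbb R^e$, degenerate or not, can be built in $O(n^e)$ time (Edelsbrunner et al., 1986, 1993).
2. Suppose a polynomial optimization problem has a bounded number of variables and constraints, has bounded degree, and attains its minimum. Then a minimizer can be computed in $O(1)$ arithmetic operations and comparisons, in the representation of §3.3. Sign tests and comparisons of the resulting algebraic numbers also take $O(1)$ operations. For rational data, the bit cost is polynomial (Basu et al., 2006, Chapters 10–14).

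**[Covering by simplicial cones]** Put $e=m-1$, and treat each of the $2m$ facets of the cube $[-1,1]^m$ in turn. In the affine hull of the facet, build the arrangement of its $2e$ bounding hyperplanes together with the hyperplanes $\theta^\top z_k=0$, $k\in C$. There are $n\le|C|+2e$ hyperplanes.

Choose a relative interior point in every face of the arrangement that lies in the cube facet. This can be done in increasing dimension, by averaging the points already chosen in two distinct facets of that face. Each chain of faces $F_0\subset\dots\subset F_e$, with $\dim F_i=i$, then gives a simplex. These simplices form a barycentric subdivision of the cube facet.

There are at most $(2n)^e$ chains. Indeed, the affine hulls of the faces in a chain are determined by an ordered $e$-tuple of hyperplanes. Given these hulls, $F_0$ is fixed, and each $F_i$ has at most two possible successors $F_{i+1}$.

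The cones over all these simplices cover $\mathbb R^m$. On each cone, there is a set $S$ such that $v(\theta)_k=\theta^\top z_k$ for $k\in S$ and $v(\theta)_k=0$ otherwise. It consists of the systems outside $C$ and those in $C$ whose functional is positive on the interior of $F_e$.

**[Solving on one cone]** Let $G_S=\sum_{k\in S}z_kz_k^\top$, and let $e_0$ be the first standard basis vector. On the cone,

$$M(v(\theta))=G_S\theta,\qquad \|v(\theta)-\mathbf 1\|^2=\theta^\top G_S\theta-2e_0^\top G_S\theta+K .$$

Writing $\theta$ as a nonnegative combination of the $m$ generators of the cone gives a problem of bounded size.

Its minimum is attained. The image of the cone under the linear map $v$ is a closed polyhedral cone. The constraint cuts out a closed subset containing zero, and we minimize the distance from $\mathbf 1$ to that subset. Thus the second result above solves the problem in $O(1)$ time, given $G_S$.

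No two of the $z_k$ are proportional, so their hyperplanes cannot have the same nonempty intersection with the affine hull of a cube facet. The sets $S$ of adjacent cells therefore differ by at most one system. We compute one matrix $G_S$ in $O(K)$ time and obtain the others by constant-time updates while traversing the cells. Consequently, $(\mathcal P_C)$ is solved in $O(K+|C|^e)$ time.

**[Case 1: $D\le\Delta$]** Let $v^\star=\mathrm{ESS}(w^\star)\,w^\star$. By Theorem 1 and Proposition 1, there is a $\theta^\star$ with

$$v^\star_k=(\theta^{\star\top}z_k)_+,\qquad \|v^\star-\mathbf 1\|^2=D\le\Delta .$$

Theorem 2 gives $v(\theta^\star)=v^\star$. Hence $\ell\le D\le\Delta$, and the algorithm stops.

Let $\theta$ be the minimizer it finds. Theorem 2 gives $v(\theta)\ge0$, and $v(\theta)\ne0$ because $\ell<K$. Its normalization $w$ is therefore feasible. Proposition 1 gives $K-\mathrm{ESS}(w)\le\ell\le D$, so $w$ is a global optimum.

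**[Case 2: $D>\Delta$]** Suppose that $\ell\le\Delta$. Then $\ell<K$, and the preceding paragraph produces a feasible $w$ with $K-\mathrm{ESS}(w)\le\ell<D$. This is impossible, so the algorithm continues.

**[Total cost]** In general dimension, start from $\Delta=\lceil K^{1/e}\rceil$. Each round costs $O(K+\Delta^e)=O(\Delta^e)$. The last value of $\Delta$ is at most $\max(\lceil K^{1/e}\rceil,2D)$. Summing over the doublings and writing out the weights takes $O(K+D^e)$ time.

Every number needed is an expression of bounded size in the input numbers and the entries of the matrices $G_S$. The bit complexity for rational inputs is therefore polynomial. ∎

### A.4 Proof of Theorem 4

We first describe local optima through a function of one variable. We then find a configuration for which this function has a stationary inflection, and show that a cluster of $n$ extra systems turns the inflection into $n$ local maxima. Finally, we make $n$ such configurations share one cluster. Coincident systems are allowed until the last step.

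**[The profile]** The invertible substitution

$$x=\sqrt{1-\hat\beta}\,a-\sqrt{\hat\beta}\,f,\qquad y=\sqrt{1-\hat\beta}\,a+\sqrt{\hat\beta}\,f$$

turns the constraint into $\Sigma(x,y;w)=0$. This condition is unchanged by translating or rescaling either coordinate. For $p\in\mathbb R$ and $\xi\in\mathbb R^2$, define

$$\psi_{p,\xi}(x,y)=1-(x-p)(\xi_1y+\xi_2),\qquad V(p)=\inf_\xi\sum_k\psi_{p,\xi}(x_k,y_k)_+^2 .$$

The sum is convex and differentiable in $\xi$.

A feasible $w$ with $\mu(x;w)=p$ satisfies $\sum_kw_k\psi_{p,\xi}(x_k,y_k)=1$ for every $\xi$. By the Cauchy–Schwarz inequality, $\mathrm{ESS}(w)\le V(p)$.

Conversely, suppose that $\xi$ attains the infimum and that the vector $v_k=\psi_{p,\xi}(x_k,y_k)_+$ is nonzero. Stationarity gives

$$\sum_kv_k(x_k-p)=\sum_kv_k(x_k-p)y_k=0,$$

and hence $\mathbf 1^\top v=\|v\|^2=V(p)$. The normalization of $v$ is thus feasible, with mean $p$ and ESS equal to $V(p)$. If $p$ is a local maximum of $V$, this weighting is a local optimum of $(\mathcal P)$.

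Call a compact interval $I$ a *peak for $S$* if the following hold.

- For each $p\in I$, the quadratic $\xi\mapsto\sum_{k\in S}\psi_{p,\xi}(x_k,y_k)^2$ is strictly convex. At its minimizer, $\psi_{p,\xi}$ is positive on $S$ and negative on every other system.
- The minimum value at some interior point of $I$ exceeds the minimum values at both endpoints.

By the first condition, this minimizer is stationary for the convex sum defining $V(p)$, so it attains $V(p)$. A peak therefore yields a local optimum with support $S$. Both conditions survive small perturbations of the data.

**[A base configuration]** Let $o=(-1,-1)$, $\psi=1-xy$ and $\phi_\tau=x+y+(2+\tau)xy$. Define

$$F_\tau=\big(\psi x,\ \psi y,\ \psi xy,\ \phi_\tau x-\psi,\ \phi_\tau y-\psi,\ \phi_\tau xy\big).$$

Since $\psi(o)=\phi_0(o)=0$, we have $F_0(o)=0$. Let $P$ be the following multiset. It lies in the open region $x>-1$, $y>-1$, $\psi>0$.

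| Points | Copies of each | $\psi$ | $\phi_0$ |
|---|---|---|---|
| $(-\frac12,-\frac12)$ | 640 | $3/4$ | $-1/2$ |
| $(1,-\frac57)$, $(-\frac57,1)$ | 49 | $12/7$ | $-8/7$ |
| $(3,0)$, $(0,3)$ | 24 | 1 | 3 |
| $(6,0)$, $(0,6)$ | 24 | 1 | 6 |
| $(0,0)$ | 480 | 1 | 0 |

Summing over $P$,

$$\begin{aligned}
&\textstyle\sum\psi x=-240+24+216=0, &&\textstyle\sum\psi xy=120-120=0,\\
&\textstyle\sum\phi_0x=160-16+1080=1224=\sum\psi,\quad &&\textstyle\sum\phi_0xy=-80+80=0 .
\end{aligned}$$

By symmetry, $\sum_PF_0=0$.

We claim that the derivative of $\sum_PF_0$ with respect to the positions of the points has rank six. Suppose that a linear combination $g$ of the six components has zero gradient at every point of $P$. The polynomial $g$ has degree at most two in each variable, and $P$ has three distinct points on each axis. Its gradient therefore vanishes on both axes, so $g=g_0+g_1x^2y^2$. The point $(-\frac12,-\frac12)$ forces $g_1=0$, and $g(o)=0$ forces $g_0=0$.

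Let $\kappa_1,\kappa_2,\kappa_3$ be the last three coefficients of the combination. On $xy=1$, the identity $g=0$ reads

$$\frac{(x+1)^2}{x}\Big(\kappa_1x+\frac{\kappa_2}{x}+\kappa_3\Big)=0 .$$

These coefficients therefore vanish, and then so do the first three. This proves the claim.

Let $X_\infty$ consist of $P$ and $(n-1)|P|$ copies of $o$. The implicit function theorem now gives an *adjustment rule*: for $\tau$ near zero and any $(n-1)|P|$ points near $o$, we can move $P$ so that $F_\tau$ sums to zero over the moved $P$ and those points. The displacement depends continuously on $\tau$ and the points, and vanishes when $\tau=0$ and all the points equal $o$.

**[Expansion]** Let $X$ be near $X_\infty$ with $\sum_XF_\tau=0$, and put $E=\sum_X\psi$. Summing over $X$, we obtain

$$\textstyle\sum\psi^2=E,\qquad \sum\psi\phi_\tau=0,\qquad \sum\phi_\tau^2=2E,\qquad \sum\phi_\tau=\sum\phi_\tau(\psi+xy)=0 .$$

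For $\tau>0$, introduce $t\in\mathbb R$ and $\zeta\in\mathbb R^2$ by

$$p=\tau^2t,\qquad \xi=\big(1-(2+\tau)p,\ -p\big)+\tau^3\zeta .$$

With $\lambda=1+(2+\tau)y$ and $h=\zeta_1y+\zeta_2$, we have exactly

$$\psi_{p,\xi}=\psi+\tau^2t\,\phi_\tau-\tau^3xh-\tau^4t^2\lambda+\tau^5t\,h. \tag{1}$$

Square (1) and sum over $X$. The terms carrying $\tau^2$, $\tau^3$, $\tau^4$ and $\tau^5$ vanish because, respectively,

$$\textstyle\sum\psi\phi_\tau=0,\qquad \sum\psi xh=0,\qquad \sum\phi_\tau^2=2\sum\psi\lambda,\qquad \sum\psi h=\zeta_2E=\sum\phi_\tau xh .$$

Also $\sum\phi_\tau\lambda=(2+\tau)E$. Therefore

$$\sum_X\psi_{p,\xi}^2=E+\tau^6\Big(\sum_Xx^2h^2-4Et^3\Big)+O(\tau^7). \tag{2}$$

Since $\phi_\tau(o)=\tau$, equation (1) also gives, for fixed $c$,

$$\psi_{p,\xi}(-1-\tau^3c,\,-1)=\tau^3(U-c)+O(\tau^4),\qquad U=t-\zeta_1+\zeta_2. \tag{3}$$

The errors in (2) and (3) are polynomials in $\zeta$ whose coefficients obey the stated bounds uniformly for bounded $t$.

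The quadratic form $\sum_Xx^2h^2$ in $\zeta$ is positive definite. Let $A>0$ be its minimum subject to $\zeta_1-\zeta_2=1$. Its minimum for given $t$ and $U$ is then $A(U-t)^2$.

**[The cluster]** In this step, take $E$ and $A$ from $X_\infty$. The function

$$\Gamma(l)=\frac{Al^2}{24E(A+l)}$$

is strictly convex for $l\ge0$. For a small $\delta>0$, put

$$c_1=\Gamma(1)-\delta,\qquad c_l=\Gamma(l)-\Gamma(l-1)\ \ (2\le l\le n),\qquad c_{n+1}=\infty .$$

Strict convexity gives $c_l<\Gamma'(l)<c_{l+1}$, also when $\delta=0$. For $1\le l\le n$, define

$$\omega_l(t)=-4Et^3+\min_U\Big\{A(U-t)^2+\sum_{j\le l}(U-c_j)^2\Big\}.$$

The minimizer is $U_l(t)=(At+\sum_{j\le l}c_j)/(A+l)$. With $t_l=Al/(12E(A+l))$, direct calculation gives

$$\omega_l'(t)=\frac{2A\delta}{A+l}-12E(t-t_l)^2,\qquad U_l(t_l)=\Gamma'(l)-\frac{\delta}{A+l}.$$

Thus $\omega_l$ has a strict local maximum at $t_l+O(\sqrt\delta)$. For small $\delta$, there are compact intervals $I_1,\dots,I_n$ such that

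$$c_l<U_l<c_{l+1}\ \text{ on }I_l,\qquad \max_{I_l}\omega_l>\max_{\partial I_l}\omega_l. \tag{4}$$

Fix these $c_l$ and $I_l$. The inequalities (4) remain true under small changes of $E$ and $A$.

**[Sharing the cluster]** Use global coordinates $(\bar x,\bar y)$. For large $R$ and $1\le i\le n$, define *frame $i$* by

$$x=\frac{\bar x}{R^i}-1,\qquad y=\frac{\bar y}{iR^i}-1 .$$

For small $\varepsilon\ge0$, let $\tau_i=(\varepsilon/R^i)^{1/3}$. The dataset consists of:

- for $1\le i\le n$, a multiset $P_i$ that is close to $P$ in frame $i$;
- for $1\le j<n$, a multiset $Q_j$ of $|P|$ copies of the global point $(-1,\,j+\frac12)$;
- the *cluster* of global points $(-\varepsilon c_l,\,0)$, $1\le l\le n$.

It has $(2n-1)|P|+n$ systems. Let

$$X_i=P_1\cup\dots\cup P_i\cup Q_i\cup\dots\cup Q_{n-1}.$$

In frame $i$, the multiset $X_i\setminus P_i$ consists of exactly $(n-1)|P|$ points, which tend to $o$ as $R\to\infty$. Apply the adjustment rule to $P_1,\dots,P_n$ in this order, so that $\sum_{X_i}F_{\tau_i}=0$ in frame $i$. The resulting points depend continuously on $\varepsilon$. At $\varepsilon=0$, each $X_i$ tends to $X_\infty$ in its own frame as $R\to\infty$.

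Keep $\varepsilon=0$, take $R$ large, and consider $\psi=1-xy$ in frame $i$.

- On $P_i$, it is positive by continuity.
- On $P_j$ with $j<i$, both coordinates lie in $(-1,0)$, so it is positive.
- On $P_j$ with $j>i$, both coordinates tend to $+\infty$, so it is negative.
- On $Q_j$, we have $R^i\psi\to(j+\frac12)/i-1$, which is positive for $j\ge i$ and negative for $j<i$.

Hence $\psi$ is positive on $X_i$ and negative on all other systems outside the cluster. Fix $R$ so that these signs hold and (4) holds with the values of $E$ and $A$ for every $X_i$.

Now let $\varepsilon\to0^+$. Let $S_{il}$ consist of $X_i$ and the first $l$ cluster points. In frame $i$, cluster point $j$ is $(-1-\tau_i^3c_j,-1)$. By (2) and (3), the quadratic

$$\tau_i^{-6}\Big(\sum_{S_{il}}\psi_{p,\xi}^2-\sum_{X_i}\psi\Big)$$

in $\zeta$ converges coefficientwise, uniformly for $t\in I_l$, to the strictly convex quadratic

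$$\sum_{X_i}x^2h^2-4Et^3+\sum_{j\le l}(U-c_j)^2,$$

where $X_i$ and its value of $E$ are now taken at $\varepsilon=0$. Its minimizer therefore stays bounded, the corresponding $U$ converges uniformly to $U_l(t)$, and its minimum converges uniformly to $\omega_l(t)$.

At the minimizer, (1) shows that the systems outside the cluster keep the sign of $\psi$. By (3) and (4), $\psi_{p,\xi}$ is positive on the first $l$ cluster points and negative on the rest. Thus, for small $\varepsilon>0$, the interval $\tau_i^2I_l$ is a peak for $S_{il}$ in frame $i$.

The $n^2$ sets $S_{il}$ are pairwise different. A final small perturbation makes all systems distinct and preserves every peak. ∎

### A.5 Proof of Theorem 5

**[Part (a)]** The last variance constraint follows from the first $d-1$. Let

$$z_k=(1,\ s_{1k},\dots,s_{dk},\ q_{1k},\dots,q_{d-1,k}),\qquad q_{jk}=s_{jk}^2-\hat\beta_j\sum_{i=1}^ds_{ik}^2 .$$

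The constraints become the homogeneous quadratic equations

$$M_0M_{d+j}-M_j^2+\hat\beta_j\sum_{i=1}^dM_i^2=0\qquad(1\le j<d).$$

Appendices A.1–A.3 apply with $m=2d$ and give $O(K+D^{2d-1})$ time.

**[Part (b)]** We reduce from Subset Sum on $n$ integers. Split the integers into $r$ parts of size at most $\lceil n/r\rceil$. List the distinct subset sums of each part, and subtract the desired total from every entry of the first list. The question is whether one can choose an entry from each list so that the chosen entries sum to zero. Let $N$ be an integer exceeding the absolute value of every entry.

**[The systems]** Create $T=4r+2$ groups of systems:

- a reference group with one system;
- for each list $g$, a group with one system per entry, whose *value* is that entry;
- for each list $g$, a partner group of two systems with values $\pm N$;
- $2r+1$ slack groups, each with four systems labelled by $(\epsilon_1,\epsilon_2)\in\{\pm1\}^2$.

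Let $\iota$ be the indicator of the reference group. Let $\alpha_g$ and $\alpha'_g$ be the vectors of values on list group $g$ and its partner, extended by zero. Consider the $2r+1$ pairs $(X,Y)$ given by

$$(\alpha_g-\alpha'_g,\ \iota),\qquad \big(\alpha_g,\ \alpha_g+(T-1)\alpha'_g\big),\qquad \Big(\sum_g\alpha_g,\ \iota\Big). \tag{5}$$

Suppose that every group has mass $1/T$. Let $u_g$ and $u'_g$ be the mean values within list group $g$ and its partner. The first covariance in (5) is $-(u_g-u'_g)/T^2$. When it vanishes, the second is $1/T$ times the variance of the values within list group $g$. The third is $-\sum_gu_g/T^2$.

All these covariances therefore vanish exactly when each list group is concentrated on one entry, these entries sum to zero, and the partner means match them. This is achievable if and only if the Subset Sum instance has a solution. It places no condition on the weights within the slack groups.

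**[The aspects]** We give each aspect a positive *nominal variance* and take the target shares proportional to these numbers. Each group indicator is an aspect with nominal variance $(T-1)/T^2$.

Assign each pair $(X,Y)$ in (5) its own slack group, and extend the labels $\epsilon_1,\epsilon_2$ of that group by zero. Choose a positive integer $W$ of polynomial bit length with $4W^2/T\ge\max X^2+\max Y^2$. Add four aspects:

- $\epsilon_1$ and $\epsilon_2$, each with nominal variance $1/T$;
- $X\pm Y+W(\epsilon_1+\epsilon_2)$, each with nominal variance $4W^2/T$.

There are $d=12r+6$ aspects, and they distinguish all systems.

**[Soundness]** Suppose that $w$ reaches the target, and let $\pi_1,\dots,\pi_T$ be the group masses. The numbers $\pi_j(1-\pi_j)$ are equal and positive. Hence all masses are positive, and any two are equal or sum to one. The latter is impossible because $T\ge3$. Every mass is thus $1/T$, so every aspect has exactly its nominal variance.

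Since $\sigma(\epsilon_i;w)^2=1/T-\mu(\epsilon_i;w)^2$, both labels have mean zero. The vector $Z=W(\epsilon_1+\epsilon_2)$ then has mean zero, and its support is disjoint from those of $X$ and $Y$. Therefore

$$\sigma(X\pm Y+Z;w)^2=\sigma(X;w)^2+\sigma(Y;w)^2+\sigma(Z;w)^2\pm2\Sigma(X,Y;w). \tag{6}$$

The two variances on the left are equal, so $\Sigma(X,Y;w)=0$ for every pair in (5). The Subset Sum instance has a solution.

**[Completeness]** Given a solution, give every group mass $1/T$ and make the covariances in (5) vanish. Within each slack group, choose labels of mean zero that agree with probability $\rho$. Then $\sigma(Z;w)^2=4W^2\rho/T$. By the choice of $W$, some $\rho\in[0,1]$ makes (6) equal to $4W^2/T$. All aspects now have their nominal variances, so the target is reached.

**[Complexity]** Taking $r=n$ gives a polynomial reduction, which proves NP-hardness.

Under ETH, there is a $\delta>0$ such that Subset Sum on $n$ integers of $O(n)$ bits cannot be solved in $O(2^{\delta n})$ time. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard reduction from 3-SAT.

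For fixed $d$, take $r=\lfloor(d-6)/12\rfloor$, and repeat an aspect with its nominal variance until there are exactly $d$ aspects. For large $d$, we have $d\le13r$ and $1/r<\delta$. The reduction takes $2^{n/r}n^{O(1)}$ time and produces $K=O(2^{n/r})$ systems with $L=O(n)$. An algorithm running in $K^{cd}L^{O(1)}$ time would decide this instance in $2^{13cn}n^{O(1)}$ time. For $c=\delta/14$, this contradicts ETH. ∎
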